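# Fit and Connectivity: A Simple Proof of a Hard Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aragones, Gilboa, Postlewaite, and Schmeidler (2003) proved that it is NP-complete to decide whether at most $k$ predictors attain a given $R^2$ in a linear regression. This note gives a simpler proof. Read the vertices of a graph as observations and its edges as predictors. For a suitable predicted variable, a set of predictors fits perfectly exactly when it connects a prescribed set of vertices. The reduction needs no auxiliary observations or predictors, and its correctness involves no counting. The only hardness result assumed is Cook's theorem. A short supplement shows that the problem is NP-hard for each fixed threshold in $(0,1]$, and NP-complete when that threshold is rational.

> "Only connect!" (Forster 1910)

## 1 Motivation

Clara: "I owe a dollar to each of ten people. Money can pass only between acquaintances, but anyone will forward it. How few pairs of acquaintances must take part?"

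Dev: "Just enough to link you to all ten. Then you send each dollar along a chain."

Clara: "Could I manage with fewer, by using fractional or negative payments?"

Dev: "No. Suppose that one creditor is not linked to you. Then you and the people linked to you must lose money as a group. But you only pay one another."

Clara is selecting variables for a regression. Each person is an observation, each pair of acquaintances is a predictor, and the payments are the coefficients. The variable to be fitted is the change in each person's balance. Dev's two answers show that her problem is to find a smallest connecting network, and that problem is hard.

## 2 Outline

The main theorem of Aragones, Gilboa, Postlewaite, and Schmeidler (2003), henceforth AGPS, says that selecting predictors is NP-complete. Their proof starts from an exact cover problem, as does the shortest earlier proof known to me. An exact cover is an integer solution of a linear system, whereas regression coefficients are real. Both proofs must therefore use the limit on the number of predictors to force integrality. Both also need a special observation to disable the intercept.

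Connectivity raises neither difficulty. As Dev points out, real coefficients can do nothing that paths cannot. And since payments sum to zero, the intercept vanishes by itself.

Section 3 states the results. Section 4 credits earlier work and compares the proofs. Appendix A contains the proofs about regression. Appendix B derives the hardness of the network problem directly from satisfiability, so that no difficulty is left inside an intermediate result.

## 3 Linear Regression

### 3.1 Selecting Predictors

A database consists of predictors $X_1,\dots,X_m\in\mathbb{Q}^n$ and a non-constant variable $Y\in\mathbb{Q}^n$ with mean $\bar y$. The $n$ coordinates are the observations. For a set $K$ of predictors,

$$R^2_K \;=\; 1-\min_{\alpha,\beta}\frac{\big\|Y-\alpha\mathbf 1-\sum_{j\in K}\beta_jX_j\big\|^2}{\|Y-\bar y\mathbf 1\|^2},$$

where the intercept $\alpha$ and the coefficients $\beta_j$ range over the reals.

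**Problem LINEAR REGRESSION:** The input is a database, an integer $k\ge1$, and a rational $r\in[0,1]$. Does some set $K$ of at most $k$ predictors satisfy $R^2_K\ge r$?

**Theorem 1 (AGPS)** *LINEAR REGRESSION is NP-complete, even when $r=1$.*

The proof uses Clara's problem. Say that a set $K$ of edges *connects* a set $T$ of vertices if any two members of $T$ are joined by a path in $K$.

**Problem STEINER TREE:** The input is a simple undirected graph, a set $T$ of at least two vertices, called terminals, and an integer $k\ge1$. Does some set of at most $k$ edges connect $T$?

### 3.2 A Fixed Degree of Accuracy

AGPS remark that their result persists when $r$ is any positive constant. Write LINEAR REGRESSION($r$) for the problem with that fixed threshold.

**Theorem 2** *For every real $r\in(0,1]$, LINEAR REGRESSION($r$) is NP-hard. For rational $r\in(0,1]$ it is NP-complete.*

Rationality is needed only to compare $R^2_K$ with $r$ when checking a proposed solution. If operations on real numbers take unit time, as in AGPS, this check is efficient for real data and real $r$ as well.

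### 3.3 Binary Data

The databases built by AGPS contain only zeros and ones. This feature can also be retained.

**Proposition 3** *LINEAR REGRESSION(1) is NP-complete even if all data are $0$ or $1$ and each predictor equals $1$ in at most two observations.*

## 4 Conclusion

### 4.1 Related Literature

Theorem 1 and the claim about fixed thresholds are due to AGPS; see also their later paper (Aragones et al. 2005). The hardness of finding sparse solutions of linear systems is older. Garey and Johnson (1979, problem MP5) and Natarajan (1995) obtain it from exact cover by 3-sets, and Davis, Mallat, and Avellaneda (1997) prove a similar result. Foster, Karloff, and Thaler (2015) prove hardness of approximation with much heavier tools.

The ingredients used here are classical.

- The correspondence between paths and spans of incidence vectors is the standard representation of a graphic matroid. The closest work I know is Fomin, Golovach, Lokshtanov, and Saurabh (2017). They recall that spanning *several* target vectors with few columns includes the Steiner tree problem.
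- Regression allows only one target, so I add the targets together. This is the single-commodity flow description of a tree, familiar from network design (see Magnanti and Wolsey 1995).
- STEINER TREE is one of Karp's (1972) problems. The reduction in Appendix B is folklore.
- The proof of Theorem 2 turns the target into a heavily weighted column, a standard device akin to Kannan's (1987) embedding for lattices.

The contribution is to assemble these ideas into a proof of the regression theorem. I have not found that proof in the literature.

### 4.2 Discussion

The right benchmark is the reduction from exact cover by 3-sets, which is already shorter than that of AGPS. Adapted to $R^2$, it runs as follows. Given $3h$ points and a family of triples, take the points as observations and the indicators of the triples as predictors. Set $Y=1$ at every point and $k=h$, and append an observation of zeros. An exact cover gives a perfect fit. Conversely, the appended observation forces a perfect fit to have zero intercept, so the chosen triples cover all points. Counting then shows that they are disjoint.

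The three proofs of Theorem 1 compare as follows.

| | AGPS | Cover by 3-sets | This note |
|---|---|---|---|
| Auxiliary predictors | one per set | none | none |
| Auxiliary observations | one per set, plus one | one | none |
| Role of $k$ in the correctness argument | forces 0–1 coefficients | forces disjointness | none |
| Route from satisfiability to the starting problem | cited | cited | one short reduction, given in full |

The benchmark's last step is short, so the saving there is modest: one device and one argument disappear. The larger saving is in the proof as a whole. Garey and Johnson reach exact cover by way of 3-satisfiability and three-dimensional matching, with gadgets for truth setting, clause testing, and garbage collection. Appendix B replaces that route by a single graph and a count of its vertices.

## 5 Appendix A: Proofs

If all variables have mean zero, then $\|Y-\alpha\mathbf 1-\sum\beta_jX_j\|^2=n\alpha^2+\|Y-\sum\beta_jX_j\|^2$. In that case the least-squares intercept is zero.

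**Proof of Theorem 1:**

The problem is in NP. Given $K$, Gaussian elimination solves the normal equations in polynomial time (Edmonds 1967), and this yields $R^2_K$ exactly.

For hardness, take an instance of STEINER TREE, which is NP-hard by Appendix B. Let the observations be the vertices, and write $\delta_v$ for the indicator of vertex $v$. Fix $s\in T$, orient the edges arbitrarily, and define

$$X_{uv}=\delta_u-\delta_v\quad\text{for each edge } uv,\qquad\qquad Y=\sum_{t\in T}(\delta_t-\delta_s).$$

Keep the same $k$ and put $r=1$. The construction takes polynomial time, and $Y$ is non-constant because $|T|\ge2$. All variables have mean zero, so $R^2_K=1$ if and only if $Y$ is in the span of $K$. I claim that this happens if and only if $K$ connects $T$.

Suppose first that $K$ connects $T$. With suitable signs, the predictors along a path from $t$ to $s$ add up to $\delta_t-\delta_s$. Summing over $t$ puts $Y$ in the span.

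For the converse, let $C$ be the set of vertices reachable from $s$ through $K$, including $s$. An edge of $K$ has both ends in $C$ or neither. Hence

$$\text{each predictor in } K \text{ sums to } 0 \text{ over } C,\quad\text{while } Y \text{ sums to } -|T\setminus C|. \tag{1}$$

So if $Y$ is in the span, then $T\subseteq C$. $\square$

**Proof of Theorem 2:**

For rational $r$, membership in NP is as above.

For hardness, fix an integer $c>2/r$ and start from the preceding database, with its $n$ observations. Append two observations at which all its variables are zero. Let $Y'$ equal $1$ and $-1$ at these two observations and $0$ elsewhere. Add the predictor

$$X_0=Y'-cnY,$$

and ask for a fit of $Y'$ by at most $k+1$ predictors. The construction takes polynomial time, and all means are still zero.

If a set $K$ of at most $k$ edges connects $T$, then $Y'=X_0+cnY$ is in the span of $K\cup\{X_0\}$, which gives $R^2=1$.

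Now suppose that no such set exists, and choose any $k+1$ or fewer predictors. If $X_0$ is not among them, they are all orthogonal to $Y'$, and $R^2=0$. Otherwise they consist of $X_0$ and a set $K$ of edges that does not connect $T$. With $b$ the least-squares coefficient of $X_0$, the residual is

$$(1-b)Y'+bcnY-\sum_{e\in K}\beta_eX_e .$$

Its two new entries are $\pm(1-b)$. By (1), its entries in $C$ sum to $-bcn|T\setminus C|$. Since $|T\setminus C|\ge1$ and $|C|\le n$, one of them has absolute value at least $c|b|$. As $\|Y'\|^2=2$,

$$R^2\;\le\;1-(1-b)^2-\frac{c^2b^2}{2}\;\le\;2b-\frac{c^2b^2}{2}\;\le\;\frac{2}{c^2}\;<\;r.\qquad\square$$

**Proof of Proposition 3:**

By Appendix B, one may assume that every edge joins a terminal $t$ to a non-terminal $v$. Orient it so that its predictor is $\delta_t-\delta_v$.

Consider the system $Y=\sum_{e\in K}\beta_eX_e$ from the proof of Theorem 1. Its equations add up to $0=0$, so the equation at $s$ is redundant. Replace all data at observation $s$ by zeros, and negate all data at the non-terminals. Neither change affects the solutions of the system.

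The data now have the required form, and $Y$ is still non-constant. The observation of zeros forces any perfect fit to have zero intercept. Thus the same sets $K$ fit perfectly as before. $\square$

## 6 Appendix B: Computational Complexity

A problem is **NP-hard** if every problem in NP reduces to it in polynomial time. It is **NP-complete** if it also belongs to NP. Cook's (1971) theorem, in the form given by Karp (1972), states that the following problem is NP-complete.

**Problem SATISFIABILITY:** The input is a list of clauses, each a set of literals $z$ or $\bar z$ in $p\ge1$ Boolean variables. Is there a truth assignment under which every clause contains a true literal?

**Proposition 4** *STEINER TREE is NP-hard, even if every edge joins a terminal to a non-terminal.*

**Proof:** For each variable $z$, append the clause $\{z,\bar z\}$. This does not affect satisfiability. Let $q$ be the resulting number of clauses.

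The vertices of the graph are the $2p$ literals, the $q$ clauses, and a root $s$. Join $s$ to every literal, and join each clause to its literals. Let $T$ consist of $s$ and the clauses, and put $k=p+q$. This takes polynomial time.

Given a satisfying assignment, take the edges from $s$ to the $p$ true literals, and one edge from each clause to a true literal. These $k$ edges connect $T$.

Conversely, suppose that at most $k$ edges connect $T$. Their component containing $T$ has at most $k+1$ vertices. Of these, $q+1$ are terminals, so at most $p$ are literals. Every clause has a neighbor in the component, and therefore contains one of these literals. The appended clauses then force the component to contain exactly one literal of each variable. Making these literals true satisfies every clause. $\square$
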